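\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Post}{\mathrm{Post}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Asymptotic Bandwidth of Collision-Free Scheduling for Periodic Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Traffic models of periodic event-triggered control (PETC) are built so that several loops can share a network, but the existing synthesis of schedulers from these models is exponential in the number $N$ of loops. We consider loops with a common sampling period and a scheduler that may request early transmissions. After a fixed start-up time, it must avoid all collisions under all admissible perturbations. We show that the least number of channels equals, up to $o(N)$, a supremum of sums of quantities that are each computed from one loop alone. The error is uniform over all loops, which may be different and of any dimension. For finite traffic models and fixed accuracy and start-up time, a scheduler attaining this value is synthesized in expected linear time, with very large constants. The error is at most of square-root order, up to logarithms, for unperturbed loops and for copies of a fixed set of finite models. For general nondeterministic models, no power saving in $N$ is possible with a polynomial dependence on the start-up time.
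\end{abstract}

\section{Introduction}

Control loops that share a wireless network compete for a limited number of transmission slots. Event-triggered control \cite{tabuada} lowers their demand by transmitting only when an error has become too large, and periodic event-triggered control (PETC) \cite{heemels} checks this condition only at sampling instants. The resulting traffic is irregular. A lower average demand therefore lets more loops use the network only if a scheduler can keep their transmissions apart.

Traffic models were introduced for this purpose by Kolarijani and Mazo \cite{kolarijani}. In \cite{fu}, Fu and Mazo ask for a finite description of a perturbed PETC loop that is informative enough for scheduling. They construct a nondeterministic model from a partition of the state space into cones and shells. Schedulers are obtained from models of this kind by solving a safety game on their product \cite{adzkiya,scalable,etcetera}. Reducing the individual models helps \cite{simpler}, but the product remains exponential in the number of loops, and it gives no formula for the bandwidth. The average inter-event time of one loop can be bounded from its model \cite{average}. It does not determine the bandwidth, because the perturbations can make different loops transmit together.

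More is known when there is no such adversary. With constant deadlines $k_i$, the problem is called windows scheduling. Then $\sum_i1/k_i$ channels are necessary, and they suffice up to a logarithmic term \cite{barnoy}, although the exact one-channel problem with deadlines in binary is PSPACE-complete \cite{pinwheel}. Nilsson and Ozay \cite{nilsson} enforce counting constraints on classes of nearly identical, incrementally stable subsystems, using deterministic abstractions and open-loop inputs. For stochastic subsystems, Lagrangian relaxations are asymptotically tight under suitable hypotheses \cite{whittle,weber}, also with multipliers that depend on a shared random signal \cite{brown}. Adversarial populations are studied in \cite{bertrand}, for identical agents that all receive the same input.

In this work, we determine the number of channels to leading order for arbitrary loops under worst-case perturbations. The loops share a sampling period, early transmissions are allowed, and the channel limit applies after a start-up of $D$ periods. We let each loop play alone against a randomly timed inspection, which we call a \emph{test}, and we add up the probabilities that the loops are caught transmitting. This sum is a lower bound on the number of channels. For fixed $D$, we prove that the best test gives the right answer up to $o(N)$. The scheduler that attains it works on groups of bounded size, so for finite models its synthesis is linear in $N$. To our knowledge, neither such a formula nor such a synthesis was previously available for nondeterministic traffic models.

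The constants of the general result are far too large for practice, and we show that slow convergence is unavoidable for general traffic models. We therefore also prove square-root error bounds for unperturbed loops and for repeated finite models, and we give a sufficient utilization test with small constants. For models of bounded size, we remove the restriction on the start-up time.

Section \ref{sec:notation} collects the tools, and Section \ref{sec:problem} states the problem. The bounds and schedulers are constructed in Section \ref{sec:construction} and illustrated in Section \ref{sec:example}. Section \ref{sec:conclusion} lists open questions. The proofs are in the Appendix.

\section{Notation and preliminaries}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm of a vector and the cardinality of a set, and $\E$ for expectation. All probability distributions have finite support. Time $t=0,1,2,\dots$ counts sampling periods.

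\begin{definition}{(Traffic system)}
A traffic system $\mathcal S$ consists of a nonempty set $X$ and sets $\Post_0(x),\Post_1(x)\subseteq X$ for each $x\in X$, with $\Post_1(x)\neq\emptyset$. Action $1$ means transmit and action $0$ means wait. The admissible actions are $U(x)=\{a\mid\Post_a(x)\neq\emptyset\}$. The system is finite if $X$ is finite, and deterministic if each $\Post_a(x)$ has at most one element. The size of a finite system is its number of states and transitions.
\end{definition}

This is the wait--trigger form of \cite{etcetera}, without the requirement of finiteness. We use von Neumann's minimax theorem for bi-affine functions on a product of polytopes, and the following standard consequences of Hoeffding's lemma.

\begin{lemma}{\cite{hoeffding}}\label{lem:hoeffding}
Let each of $Y_1,\dots,Y_K$ be a sum of at most $n$ independent random variables with values in $[0,1]$. Then $\Pr(Y_1\leq\E Y_1-c)\leq e^{-2c^2/n}$ for $c\geq0$, and
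\[
\E\max_k\,(Y_k-\E Y_k)\leq\sqrt{(n\ln K)/2}.
\]
\end{lemma}

\section{Problem definition}\label{sec:problem}

Each loop has the form studied in \cite{heemels,fu}. The plant
\[
\dot\xi_p=A_p\xi_p+B_p\hat v+Ew,\quad y=C_p\xi_p,\quad \|w\|_{\mathcal L_\infty}\leq\mathcal W,
\]
is connected to a controller that is updated once per period:
\[
\xi_c^+=A_c\xi_c+B_c\hat y,\qquad v=C_c\xi_c+D_c\hat y.
\]
A transmission replaces the held signal $\hat u=(\hat y,\hat v)$ by $u=(y,v)$. It is mandatory at a sampling instant if
\begin{equation}\label{eq:trigger}
|u-\hat u|^2>\sigma^2|u|^2+\delta,
\end{equation}
or if $\bar k$ periods have passed since the last one. The rule of \cite{fu} has $\delta=0$, and $\delta>0$ gives a mixed rule as in \cite{donkers}. All matrices, dimensions and parameters may differ between loops.

A loop defines a traffic system in several ways, according to what the scheduler knows.
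\begin{itemize}
\item \emph{The exact loop.} The state is $(\xi_p,\xi_c,\hat u)$ together with the time since the last transmission. Waiting is admissible unless a transmission is mandatory. The successors are the states that some $w$ produces one period later. The system is deterministic if $\mathcal W=0$.
\item \emph{A finite traffic model,} such as that of \cite{fu} with transitions for early transmissions added. The state is the region at the last transmission together with the elapsed time. Waiting is admissible until the elapsed time reaches the regional lower bound, which we call the deadline.
\item \emph{Output information only.} The state is the set of exact states consistent with the data received. Waiting is admissible if it is admissible at every member of this set.
\end{itemize}

A \emph{network} is a list $\mathcal S_1,\dots,\mathcal S_N$ of traffic systems. At instant $t$, a \emph{scheduler} knows the present and past states and chooses $a_i(t)\in U_i(x_i(t))$ for every $i$. Any combination of successors $x_i(t+1)\in\Post_{a_i(t)}(x_i(t))$ may follow. The \emph{load} is $\ell(t)=\sum_ia_i(t)$.

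\begin{assumption}\label{ass:network}
The loops have the same sampling instants and interact only through the scheduler. A transmission occupies one channel, or one slot of a frame, for one period. The scheduler may request transmissions that are not mandatory.
\end{assumption}

This is the setting of \cite{scalable,etcetera,simpler}. Whether a stability certificate tolerates early transmissions is a property of the individual design, and it plays no role below.

\begin{definition}{(Bandwidth)}
For an integer $D\geq1$, $C_D$ is the least $C$ for which some scheduler guarantees $\ell(t)\leq C$ for all $t\geq D$, all initial states and all successors. We set $C_\infty=\min_DC_D$.
\end{definition}

Some start-up is needed, since all loops may begin with a mandatory transmission. An overload occurs at a finite time, so requiring $w\in\mathcal L_2$ as well, as in \cite{fu}, does not change $C_D$.

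\begin{problem}
Determine $C_D$ and $C_\infty$ for large $N$, and construct a nearly optimal scheduler, without forming the product of the $N$ systems.
\end{problem}

\begin{remark}
One case is immediate. Suppose that every loop has $\delta=0$, $0\leq\sigma<1$, $\mathcal W>0$ and $C_pe^{A_ps}E\not\equiv0$. Start at the origin and keep $w=0$ until instant $D-1$. A small pulse then gives $u\neq0=\hat u$ at instant $D$ in every loop, so $C_D=N$. The purely relative rule thus allows no guaranteed saving under such perturbations, which is why we admit $\delta>0$.
\end{remark}

\section{Construction of the scheduler}\label{sec:construction}

\subsection{Tests}

\begin{definition}{(Test)}
Tests are defined recursively. A test is a probability distribution whose atoms are previously defined tests or the symbol $\star$. To run a test $\pi$, draw $z$ from $\pi$. If $z=\star$, the present instant is \emph{inspected} and the run ends. Otherwise run $z$ from the next instant. For $D\geq0$, $\Pi_D$ is the set of tests that, started at instant $0$, never inspect before instant $D$.
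\end{definition}

A test is thus a finite random tree that gradually reveals which instant will be inspected. A single loop tries to be silent at that instant, and its perturbation tries to make it transmit. The value of this game is
\begin{equation}\label{eq:value}
\begin{aligned}
V^\pi(x)&=\min_{a\in U(x)}\E_{z\sim\pi}Q^z(x,a),\\
Q^\star(x,a)&=a,\qquad Q^z(x,a)=\sup_{x'\in\Post_a(x)}V^z(x').
\end{aligned}
\end{equation}
All these numbers lie in $[0,1]$. Define
\begin{equation}\label{eq:L}
b_i(\pi)=\sup_{x\in X_i}V_i^\pi(x),\qquad L_D=\sup_{\pi\in\Pi_D}\sum_{i=1}^Nb_i(\pi).
\end{equation}
The number $b_i(\pi)$ depends on loop $i$ only. The sequence $L_D$ is nonincreasing, and we denote its limit by $L_\infty$.

\begin{lemma}{(Lower bound)}\label{lem:lower}
Every network satisfies $L_D\leq C_D$ for all $D\geq1$. Hence $L_\infty\leq C_\infty$.
\end{lemma}

Tests act as the signal-dependent multipliers do in \cite{brown}. Here, however, the system contains no randomness, and the signal process is itself part of the dual variable.

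\begin{remark}\label{rem:prices}
In a deterministic system, call an admissible action sequence from $x$ a \emph{plan}. Let $\lambda_k$ be the probability that $\pi$ inspects instant $k$. Induction on (\ref{eq:value}) gives
\[
V^\pi(x)\leq\min_{\text{plans }a}\ \sum_k\lambda_ka(k).
\]
Equality holds for the test whose only random choices are to inspect instant $k$ with conditional probability $\lambda_k/\sum_{j\geq k}\lambda_j$. For deterministic systems, it is therefore enough to take price vectors $\lambda$ in (\ref{eq:L}).
\end{remark}

\subsection{Partitioned scheduler}

Fix an integer $q\geq2$ and put
\begin{equation}\label{eq:constants}
H=qD,\quad m=(qH)^2,\quad n=8m^{H+1},\quad\rho=\frac{n}{4qH}.
\end{equation}
We define finite sets of tests backwards from $\mathcal F_H=\emptyset$. Let $\mathcal Z_t=\mathcal F_{t+1}\cup\{\star\}$ for $D\leq t<H$, and $\mathcal Z_t=\mathcal F_{t+1}$ for $t<D$. Let $\mathcal F_t$ consist of the empirical distributions of all $m$-tuples from $\mathcal Z_t$. Then $\mathcal F_0\subseteq\Pi_D$, and none of these sets depends on the loops.

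A \emph{cohort} is a set $I$ of at most $n$ loops. The next lemma keeps the worst test value of a cohort almost constant for one step.

\begin{lemma}\label{lem:step}
For every cohort $I$, all states $x_i$ and every $t<H$, there are actions $a_i\in U_i(x_i)$ such that
\begin{equation}\label{eq:step}
\max_{z\in\mathcal Z_t}\sum_{i\in I}Q_i^z(x_i,a_i)\leq\max_{\pi\in\mathcal F_t}\sum_{i\in I}V_i^\pi(x_i)+3\rho.
\end{equation}
\end{lemma}

Over an infinite horizon the errors $3\rho$ would accumulate. We remove them by sending the cohorts through their start-up again, in turn. At any instant only a fraction $1/q$ of the cohorts is doing so.

\begin{theorem}{(Arbitrary loops)}\label{thm:general}
For every network, every $D\geq1$ and every $q\geq2$,
\begin{equation}\label{eq:general}
C_D\leq\max_{\pi\in\mathcal F_0}\sum_{i=1}^Nb_i(\pi)+\frac{2N}q+2n.
\end{equation}
A scheduler meets this bound by dividing the loops into groups of at most $qn$, each with its own channels. If the systems are finite and $q,D$ are fixed, it is computed in expected time linear in their total size, and it uses $O(N)$ operations per period.
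\end{theorem}

Randomness is used only to find the groups. The resulting scheduler is deterministic and is always correct.

\begin{corollary}{(Approximation scheme)}\label{cor:ptas}
Fix $D$, $\bar k$ and $\epsilon\in(0,1]$. For networks of finite systems in which no loop can wait $\bar k$ times in a row, a scheduler with start-up $D$ and at most $(1+\epsilon)C_D$ channels is computed in expected polynomial time. The expected time is linear once $N$ exceeds a constant depending on $D,\bar k,\epsilon$.
\end{corollary}

\begin{remark}
The scheduler reads only $U(x)$ and the numbers $Q^z(x,a)$ for $z\in\bigcup_t\mathcal Z_t$. These are multiples of $m^{-H}$. They define a finite partition of $X$ whose size is bounded in terms of $q$ and $D$, whatever the dimension of the plant. In this sense every loop has a finite description that suffices for scheduling, as sought in \cite{fu}, with the loss stated in (\ref{eq:general}). We claim an algorithm only for finite systems.
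\end{remark}

\subsection{Repeated models and unrestricted start-up}

The error is much smaller when many loops have the same model.

\begin{theorem}{(Repeated models)}\label{thm:library}
Suppose that every loop is a copy of a member of a list of finite systems with $\nu$ states in total. Then
\[
C_D\leq L_D+\sqrt{12\,\nu DN}.
\]
\end{theorem}

To treat $C_\infty$, define
\[
(T_if)(x)=\min_{a\in U_i(x)}\ \sup_{x'\in\Post_a(x)}f(x').
\]
Then $T_i^rV_i^\pi$ is the value of the test that idles for $r$ instants and then runs $\pi$. The next theorem shows that tests need not reveal anything during a very long start-up.

\begin{theorem}{(Unrestricted start-up)}\label{thm:startup}
Suppose that each system has at most $\nu$ states, and let $R=2^\nu$. Then
\begin{equation}\label{eq:Linf}
L_\infty=\sup_{\pi\in\Pi_0}\sum_{i=1}^N\max_x\,(T_i^RV_i^\pi)(x),
\end{equation}
and $L_D-L_\infty\leq N(1-2^{-R})^{\lfloor D/R\rfloor}$. In particular, $L_\infty$ can be computed to any prescribed accuracy.
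\end{theorem}

\subsection{Utilization test and unperturbed loops}

For $B>0$ and an integer $J\geq1$, let
\[
\Gamma(B,J)=B+\sqrt{2Br}+\frac r3,\qquad r=1+\ln(J+1).
\]
We first give a sufficient condition that is cheap to check. For each loop choose a transmission probability $p_i:X_i\to[0,1]$, equal to $1$ where waiting is not admissible. Put $\phi_i^0=p_i$ and
\[
\phi_i^{j+1}(x)=\E\sup_{x'\in\Post_a(x)}\phi_i^j(x'),
\]
where $a=1$ with probability $p_i(x)$. Then $\beta_i=\sup_x\phi_i^D(x)$ is the worst-case probability that this policy transmits at instant $D$. For a finite model it is found in $D$ passes over the transitions.

\begin{theorem}{(Utilization test)}\label{thm:util}
If $B>0$ and $\sum_i\beta_i\leq B$, then $C_D\leq\Gamma(B,D)$. For finite systems, a deterministic scheduler meets this bound with $O(ND)$ arithmetic operations per period.
\end{theorem}

The overhead depends neither on $N$ nor on the sizes of the models. The condition is not necessary in general. For unperturbed loops, a similar argument reaches the optimal leading term.

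\begin{theorem}{(Unperturbed loops)}\label{thm:det}
For $N\geq2$ deterministic systems, finite or not,
\[
C_D\leq\Gamma\big(L_D+2,\lceil DN\ln N\rceil\big).
\]
\end{theorem}

\subsection{Main result}

The preceding results combine as follows.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:network}, every network of $N\geq2$ loops satisfies
\[
C_D=\sup_{\pi\in\Pi_D}\sum_{i=1}^Nb_i(\pi)+\Delta,\qquad\Delta\geq0,
\]
with the following bounds.
\begin{enumerate}
\item For every integer $q\geq2$,
\[
\Delta\leq 2N/q+16(q^2D)^{2qD+2}.
\]
For fixed $D$, this gives $\Delta=O(N\log\log N/\log N)$ as $N\to\infty$, uniformly over all networks.
\item For copies of finite models with $\nu$ states in total, $\Delta\leq\sqrt{12\nu DN}$.
\item For deterministic systems,
\[
\Delta=O\big(\sqrt{L_D\log(ND)}+\log(ND)\big).
\]
\end{enumerate}
Moreover, if each system has at most $\nu$ states, then $0\leq C_\infty-L_\infty=O(\sqrt{N\log N})$, with a constant depending only on $\nu$.
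\end{theorem}

The contrast between items 1 and 3 reflects a real effect of nondeterminism.

\begin{theorem}{(Limits on the error term)}\label{thm:sharp}
\begin{enumerate}
\item For every power of two $N\geq2$, there are $N$ finite deterministic traffic systems with $\Delta\geq\sqrt N/2$ for $D=4N$.
\item For every $d\geq4$, there are $N=2^{d-3}$ finite traffic systems and $D=O(d^2\log d)$ with
\[
\Delta\geq\frac N{160(d+1)}.
\]
Hence no bound $\Delta=O(D^cN^{1-\epsilon})$, with constants $c,\epsilon>0$, holds for all traffic systems.
\end{enumerate}
\end{theorem}

These two examples are abstract traffic systems. We do not claim that they arise from linear plants.

\section{Numerical examples}\label{sec:example}

All three examples can be checked by hand.

\emph{A model with three regions.} Let the regions $\mathcal R_1,\mathcal R_2,\mathcal R_3$ have deadlines $3,1,5$. Any transmission leads from $\mathcal R_1$ to $\mathcal R_1$ or $\mathcal R_2$, from $\mathcal R_2$ to $\mathcal R_3$, and from $\mathcal R_3$ to $\mathcal R_1$. Take $N$ copies, with $N$ even, and $D\geq2$. Both simple cycles have average inter-event time $3$, which suggests $N/3$ channels. Periodic sampling at the shortest deadline uses $N$. The true value is $C_D=L_D=N/2$.

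For the lower bound, inspect one of the instants $D,\dots,D+3$ uniformly at random. The perturbation keeps the loop in $\mathcal R_1$ and sends it to $\mathcal R_2$ at its first transmission from instant $D$ on. This forces two transmissions in the window, so $b(\pi)\geq1/2$.

For the upper bound, let all loops transmit at instant $0$. Afterwards serve all loops in $\mathcal R_2$, and fill up to $N/2$ with those that have waited longest. From instant $2$ on, the load is $N/2$. Suppose that a loop served at $t$ is passed over at $t+1$, $t+2$ and $t+3$. A loop served at $t+1$ can then be served again in this window only at $t+2$, from $\mathcal R_2$. The sets served at $t+1$ and $t+3$ are therefore disjoint and contain all $N$ loops, a contradiction.

\emph{A linear loop whose savings cannot be used.} Let $l\geq64$ be a power of two. The Rudin--Shapiro signs $g_0,\dots,g_{l-1}$ satisfy $|\sum_jg_je^{\mathrm ij\omega}|^2\leq2l$ for all $\omega$ \cite{rudin}. By Parseval's identity, their autocorrelations satisfy $l^2+2\sum_{k\geq1}c_k^2\leq2l^2$, so $|c_k|\leq l/\sqrt2$ for $k\geq1$. Sums of decaying exponentials are dense in $\mathcal L_1(0,\infty)$. Hence some stable plant has an impulse response from $w$ to $y$ within $\mathcal L_1$-distance $1$ of the function that equals $g_j$ on $[j,j+1)$ and vanishes after $l$. Take a zero controller, unit sampling period, $\mathcal W=1$, $\sigma=0$, $\delta=(l/4)^2$ and $\bar k=l$.

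For every $w$ and initial state, the long-run mean square of the samples of $y$ is at most $(\sqrt{2l}+1)^2\leq3l$. Thus $|y|>l/8$ at a fraction of at most $192/l$ of the instants. An event (\ref{eq:trigger}) requires this inequality either at the event or at the preceding transmission. The PETC transmission rate is therefore at most $385/l$.

Now start at rest, fix $t\geq l$, and apply $w=g_j$ on $[t-j-1,t-j)$ and $w=0$ elsewhere. Then $y(t)\geq l-1$, while all earlier samples are at most $l/\sqrt2+1$. The difference exceeds $l/4$, so the loop must transmit at $t$ whatever the scheduler did. Hence $N$ copies have $C_\infty=N$, although their worst-case average rate tends to zero as $l$ grows.

\emph{Bandwidth is not additive.} Let one system carry a clock modulo $2$ and require a transmission whenever the clock reads $0$. Let another have constant deadline $2$. For even $N$, $N$ copies of the first need $N$ channels and $N$ copies of the second need $N/2$. Together they need only $N$, since each copy of the second can alternate with a copy of the first. No sum of one fixed number per loop can therefore replace the supremum in (\ref{eq:L}).

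\section{Conclusion}\label{sec:conclusion}

For a fixed start-up time, the number of channels needed by many PETC loops is determined to leading order by how each loop separately responds to tests. The same holds with unrestricted start-up for models of bounded size. For finite models, this removes the exponential dependence on the number of loops from approximate scheduler synthesis.

The general construction is a complexity result, whereas the scheduler of Theorem \ref{thm:util} can be implemented directly. It remains open whether perturbed linear loops of fixed dimension always have a square-root error term, and how to search efficiently for good tests. Transmissions of unequal length are also left for future work.

\section*{Appendix}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:lower}}]
Fix a scheduler that attains $C_D$. We show by induction on the height of $\pi$ that
\[
\sum_iV_i^\pi(x_i(t))\leq C_D
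\]
for every $t$, every history up to $t$ that the scheduler can produce, and every $\pi\in\Pi_{\max(D-t,0)}$.

Let $a$ be the actions chosen at $t$, and let $z$ be an atom of $\pi$. If $z=\star$, then $t\geq D$ and $\sum_iQ_i^z(x_i(t),a_i)=\ell(t)\leq C_D$. Otherwise the induction hypothesis applies to $z$ at every combination of successors. Taking the supremum over these combinations gives the same inequality. Averaging over $z$ and using (\ref{eq:value}) proves the claim. Finally, take $t=0$ and the supremum over the initial states.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:step}}]
We have $|\mathcal Z_{H-1}|=1$ and
\[
|\mathcal Z_t|+1\leq|\mathcal Z_{t+1}|^m+2\leq(|\mathcal Z_{t+1}|+1)^m.
\]
So every $\mathcal Z_t$ and $\mathcal F_t$ has at most $K=2^{m^H}$ elements, and (\ref{eq:constants}) gives
\begin{equation}\label{eq:rho}
\sqrt{(n\ln K)/2}\leq\rho,\qquad n/(2\sqrt m)=2\rho.
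\end{equation}

Extend $Q_i^z(x_i,\cdot)$ affinely to the convex hull of $U_i(x_i)$. The minimax theorem gives fractional actions $p_i$ and a distribution $\mu$ on $\mathcal Z_t$ with
\begin{equation}\label{eq:minimax}
\max_{z\in\mathcal Z_t}\sum_{i\in I}Q_i^z(x_i,p_i)=\sum_{i\in I}V_i^\mu(x_i).
\end{equation}

We sparsify $\mu$ by sampling, as is done for matrix games in \cite{althofer,lipton} and for decision trees in \cite{kearns}. Let $\pi\in\mathcal F_t$ be the empirical distribution of $m$ independent draws from $\mu$. Fix $i$ and put $A_a=\E_{z\sim\pi}Q_i^z(x_i,a)$. If both actions are admissible, $A_0-A_1$ has variance at most $1/m$. The identity $2\min(A_0,A_1)=A_0+A_1-|A_0-A_1|$ then gives
\[
\E V_i^\pi(x_i)\geq V_i^\mu(x_i)-\frac1{2\sqrt m}.
\]
If only one action is admissible, there is no loss. Hence (\ref{eq:minimax}) is at most $\max_{\pi\in\mathcal F_t}\sum_{i\in I}V_i^\pi(x_i)+2\rho$.

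Now choose $a_i=1$ with probability $p_i$, independently. By Lemma \ref{lem:hoeffding} and (\ref{eq:rho}), this increases the left side of (\ref{eq:minimax}) by at most $\rho$ in expectation. Some outcome satisfies (\ref{eq:step}).
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:general}}]
For a set $I$ of loops, let $M_I=\max_{\pi\in\mathcal F_0}\sum_{i\in I}b_i(\pi)$. Let $M$ be this number for the whole network.

\emph{Partition.} Put $\kappa=\lceil N/(qn)\rceil$. Add placeholders with $b_i=0$ to obtain $n$ blocks of $q\kappa$ loops. Distribute each block over $q\kappa$ cohorts by an independent, uniformly random cyclic shift. For each cohort $I$ and each $\pi\in\mathcal F_0$, the sum $\sum_{i\in I}b_i(\pi)$ has $n$ independent terms and mean at most $M/(q\kappa)$. Lemma \ref{lem:hoeffding} and (\ref{eq:rho}) give $\E\sum_IM_I\leq M+q\kappa\rho$. Since $\sum_IM_I\geq M$ always, Markov's inequality shows that
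\begin{equation}\label{eq:partition}
\sum_IM_I\leq M+2q\kappa\rho
\end{equation}
with probability at least $1/2$. Fix such a partition and collect the cohorts into $\kappa$ groups of $q$.

\emph{Episodes.} In an episode, a cohort applies Lemma \ref{lem:step} at local times $t=0,1,\dots$, for at most $H$ instants. Let
\[
\Lambda_t=\max_{\pi\in\mathcal F_t}\sum_{i\in I}V_i^\pi(x_i(t)).
\]
Whatever the starting states, $\Lambda_0\leq M_I$. Since $\mathcal F_{t+1}\subseteq\mathcal Z_t$, (\ref{eq:step}) gives $\Lambda_{t+1}\leq\Lambda_t+3\rho$ for all successors and $t<H-1$. For $t\geq D$ we have $\star\in\mathcal Z_t$, so the load of the cohort is at most $\Lambda_t+3\rho\leq M_I+3H\rho$.

\emph{Restarts.} Cohort number $j\in\{1,\dots,q\}$ of each group begins an episode at instant $0$ and at the instants $jD+kH$, $k\geq0$. No episode is longer than $H$. At any instant $t\geq D$, exactly one cohort of each group has local time below $D$, and its load is at most $n$. A group therefore needs at most $n+\sum_I(M_I+3H\rho)$ channels, where the sum is over its cohorts. Since $H\geq2$, (\ref{eq:partition}) bounds the total by
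\[
M+\kappa n+q\kappa(3H+2)\rho\leq M+2\kappa n\leq M+\frac{2N}q+2n.
\]

\emph{Complexity.} For fixed $q$ and $D$, the number of tests is constant and all values are multiples of $m^{-H}$. Recursion (\ref{eq:value}) takes one pass over each model per test. Drawing a partition and checking (\ref{eq:partition}) takes linear time, and at most two trials are needed on average. Online, each cohort searches at most $2^n$ action vectors, which is a constant number.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Corollary \ref{cor:ptas}}]
Each loop transmits in every window of $\bar k$ instants, so $C_D\geq N/\bar k$. Take $q=\lceil4\bar k/\epsilon\rceil$. If $N\geq qn$, Lemma \ref{lem:lower} bounds the right side of (\ref{eq:general}) by $C_D+4N/q\leq(1+\epsilon)C_D$. If $N<qn$, the product of the systems and a start-up counter has polynomial size. Its safety game can then be solved exactly for each $C\leq N$.
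\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:library}}]
Regard the state sets of different models as disjoint. For a set $I$ of loops in given states, write $\Omega_r(I)=\sup_{\pi\in\Pi_r}\sum_{i\in I}V_i^\pi(x_i)$.

Let $\mathcal Z=\Pi_{r-1}$ if $r\geq1$, and $\mathcal Z=\Pi_0\cup\{\star\}$ if $r=0$. Every distribution on $\mathcal Z$ belongs to $\Pi_r$. By the minimax theorem, any finitely many of the inequalities
\[
\sum_{i\in I}Q_i^z(x_i,p_i)\leq\Omega_r(I),\qquad z\in\mathcal Z,
\]
have a fractional solution $p$. By compactness, all of them have a common one. Among the loops in each state, choose actions whose sum differs from the sum of the $p_i$ by less than $1$. This changes each left side by at most $\nu$. Consequently:
\begin{itemize}
\item for $r\geq1$, one step can make the new $\Omega_{r-1}$ at most the old $\Omega_r$ plus $\nu$;
\item for $r=0$, one step can keep both the load and the new $\Omega_0$ at most the old $\Omega_0$ plus $\nu$.
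\end{itemize}

Let $\eta=\sqrt{3\nu D/N}$. If $\eta>1$, the claim follows from $C_D\leq N$. Otherwise put $A=L_D+3\nu D/\eta$. We keep $\Omega_0\leq A$ for the whole network at the instants $D,2D,\dots$. At instant $D$ this follows from the first rule, applied $D$ times.

At each of these instants, set aside $\lceil\eta c\rceil$ of the $c$ loops in each state. The remaining loops have $\Omega_0\leq(1-\eta)A$. By the second rule, their load and their $\Omega_0$ stay at most $(1-\eta)A+\nu D$ over the next $D$ steps. The loops set aside number at most $\eta N+\nu$. Counting the copies of each model shows that they have $\Omega_D\leq\eta L_D+\nu$. After $D$ steps of the first rule, they have $\Omega_0\leq\eta L_D+\nu+\nu D$.

Since $\Omega_0$ is subadditive in $I$, the whole network then has
\[
\Omega_0\leq(1-\eta)A+\eta L_D+3\nu D=A.
\]
In between, the load is at most $(1-\eta)A+\nu D+\eta N+\nu\leq A+\eta N$, which equals $L_D+\sqrt{12\nu DN}$.
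\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:startup}}]
Denote the right side of (\ref{eq:Linf}) by $L'$. Consider one system and a function $f$ on its states. The numbers $\max T^rf$ are nonincreasing in $r$. Put $c=\max T^Rf$ and $S_r=\{x\mid T^rf(x)\geq c\}$. The set $S_{r+1}$ is a fixed function of $S_r$, and $S_0,\dots,S_R$ are nonempty. Two of them coincide, so the sequence is eventually periodic and never empty. (Periodicity of predecessor sets is used similarly in \cite{doyen}.) Thus $\max T^rf=c$ for all $r\geq R$. Delaying a test by $\max(D,R)$ idle instants now shows that $L'\leq L_D$ for all $D$.

For $\pi\in\Pi_r$, let $\zeta$ be the random test that remains after $r$ draws. We claim that
\begin{equation}\label{eq:contract}
V^\pi(x)\leq\E\big[(1-2^{-r})b(\zeta)+2^{-r}T^rV^\zeta(x)\big].
\end{equation}
This is trivial for $r=0$. To pass from $r$ to $r+1$, bound the minimum in (\ref{eq:value}) by the average over $a\in U(x)$. Apply (\ref{eq:contract}) to each atom of $\pi$, and move the maximum over successors inside the expectation. It remains to note that the average over $a$ of $\max_{x'\in\Post_a(x)}T^rV^\zeta(x')$ is at most
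\[
\tfrac12b(\zeta)+\tfrac12T^{r+1}V^\zeta(x).
\]
Indeed, a minimizing action has weight at least $1/2$, and every term is at most $b(\zeta)$.

Apply (\ref{eq:contract}) with $r=R$ to $\pi\in\Pi_{D+R}$, so that $\zeta\in\Pi_D$. Maximizing over $x$ and summing over the loops gives
\[
L_{D+R}\leq(1-2^{-R})L_D+2^{-R}L'.
\]
As $L_0\leq N$, this proves $L_\infty=L'$ and the stated rate.

Finally, apply Lemma \ref{lem:lower} and (\ref{eq:general}) to $K$ copies of the network, divide by $K$ and let $K\to\infty$. The finite maximum in (\ref{eq:general}) is seen to lie within $2N/q$ of $L_D$. Taking $D$ and $q$ large therefore computes $L_\infty$ to any accuracy.
\end{IEEEproof}

The next two proofs use Raghavan's pessimistic estimators \cite{raghavan}, with weights that make them work over an infinite horizon. Consider a randomized scheduler whose configuration $\chi$ consists of the states of the loops and its own memory. At each instant it draws a decision from a distribution that depends on $\chi$. The decision determines the load $\ell$ and the set of possible next configurations $\chi'$.

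\begin{lemma}\label{lem:derand}
Let $B>0$ and $J\geq D$. Suppose that for every $s>0$ there are nonnegative functions $G_0,\dots,G_J$ such that, for all $\chi$ and $1\leq j\leq J$,
\[
\E(1+s)^\ell\leq G_0(\chi),\qquad\E\sup_{\chi'}G_{j-1}(\chi')\leq G_j(\chi),
\]
and $G_J(\chi)\leq e^{sB}$. Suppose also that, for all initial states, the memory can be initialized so that $\sum_{j=D}^JG_j\leq(J+1)e^{sB}$. Then $C_D\leq\Gamma(B,J)$.
\end{lemma}

\begin{IEEEproof}
Let $\gamma=1+1/J$, so that $\gamma^J\leq e$, and define
\[
\Psi_t=\sum_{j=\max(D-t,0)}^J\gamma^jG_j(\chi_t).
\]
At instant $t$, consider the quantity
\begin{equation}\label{eq:estimator}
\mathbf 1_{t\geq D}(1+s)^\ell+\sum_{j=\max(D-t,1)}^J\gamma^j\sup_{\chi'}G_{j-1}(\chi').
\end{equation}
Its expectation is at most $\Psi_t$, so we can select a decision for which it is at most $\Psi_t$. For every successor, this gives $\Psi_{t+1}\leq\Psi_t/\gamma+e^{1+sB}$. By induction, $\Psi_t\leq(J+1)e^{1+sB}=e^{r+sB}$ for all $t$, where $r=1+\ln(J+1)$.

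Write $1+s=e^\theta$ with $0<\theta<3$. For $t\geq D$ we obtain
\[
\ell(t)\leq\frac{B(e^\theta-1)+r}\theta\leq B+\frac{B\theta}{2(1-\theta/3)}+\frac r\theta.
\]
The choice $1/\theta=\sqrt{B/(2r)}+1/3$ gives $\Gamma(B,J)$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:util}}]
Let the loops follow their policies independently. Take $J=D$ and $G_j=\prod_i(1+s\phi_i^j(x_i))$. The successors form a product set, so the first two conditions of Lemma \ref{lem:derand} hold with equality. The others follow from $G_D\leq\exp(s\sum_i\beta_i)$.

Here (\ref{eq:estimator}) is a sum of at most $D+1$ products whose $i$th factors depend only on $a_i$. Fix the actions one at a time, without increasing the conditional expectation. With the factors tabulated in advance, each choice costs $O(D)$ operations.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:det}}]
Put $\eta=1/(DN)$ and $J=\lceil DN\ln N\rceil\geq D$. We use plans with positions $0,\dots,J$. By the minimax theorem and Remark \ref{rem:prices}, every joint state $x$ has distributions $\mu_i(x)$ on the plans from $x_i$ with expected total load at most $L_D$ at each position $D,\dots,J$. Let $P_j=N$ for $j<D$ and $P_j=L_D$ otherwise.

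The scheduler stores one plan per loop. At each instant, each loop independently replaces its plan, with probability $\eta$, by a draw from $\mu_i(x)$ at the current joint state. It then executes the first action, shifts the plan and appends a transmission. Plans remain admissible because the systems are deterministic.

Let $A_j$ and $A_j'$ count the plans that transmit at position $j$, before and after the replacements. Suppose that a stored plan has entry $\alpha\in\{0,1\}$ there, and that $\mu_i(x)$ transmits there with probability $p$. For $c>0$, this loop contributes to $\E(1+c)^{A_j'}$ the factor
\[
1+c(1-\eta)\alpha+c\eta p\leq(1+(1-\eta)c)^\alpha e^{c\eta p}.
\]
Therefore $\E(1+c)^{A_j'}\leq(1+(1-\eta)c)^{A_j}e^{c\eta P_j}$. Put $s_j=(1-\eta)^js$ and
\[
G_j=(1+s_{j+1})^{A_j}\exp\Big(\eta\sum_{k=0}^js_kP_k\Big).
\]
The load is $A_0'$, and the next value of $A_{j-1}$ is $A_j'$. So the first two conditions of Lemma \ref{lem:derand} hold. Moreover,
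\[
\eta\sum_{k=0}^js_kP_k\leq s+L_D(s-s_{j+1}),\qquad Ns_{J+1}\leq s.
\]
Hence $G_J\leq e^{s(L_D+2)}$. If the initial plans are drawn independently from the $\mu_i(x(0))$, then $\E G_j\leq e^{s(L_D+1)}$ for $j\geq D$. Some choice of initial plans thus meets the last condition, and Lemma \ref{lem:derand} applies with $B=L_D+2$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:main}}]
Lemma \ref{lem:lower} gives $\Delta\geq0$. Items 1--3 follow from Theorems \ref{thm:general}, \ref{thm:library} and \ref{thm:det}. For the rate in item 1, take $q=\lfloor\ln N/(10D\ln\ln N)\rfloor$. For large $N$, the second term is then at most $16N^{2/5}(\ln N)^4$.

For the last statement, take $D=R2^R\lceil\ln N\rceil$ in Theorem \ref{thm:startup}, so that $L_D\leq L_\infty+1$. Up to isomorphism there are only finitely many systems with at most $\nu$ states. Apply Theorem \ref{thm:library} to their list and use $C_\infty\leq C_D$.
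\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:sharp}, item 1}]
We use the classical Hadamard lower bound for discrepancy; see \cite{spencer}. Let $P=2N$. Let $h_0,\dots,h_{P-1}\in\{0,1\}^N$ be the rows of a Hadamard matrix and their negatives, written as bits. The state of loop $i$ consists of a clock $\tau$ modulo $P$, a bit $o_i$, and a counter of consecutive transmissions. The loop must transmit if $h_\tau(i)\neq o_i$. Waiting clears the counter. When the counter reaches $P$, it is cleared and $o_i$ flips.

From any state, at most $2P$ transmissions produce either desired bit with a cleared counter. Transmitting only when forced then causes no further flip, because the list of words is closed under complement. The two resulting plans are complementary from instant $D=2P$ on. By Remark \ref{rem:prices}, $L_D\leq N/2$.

Now start all clocks and counters at $0$. Consider any scheduler on the window $D,\dots,D+P-1$, and let $o$ be the vector of bits at its last instant. A loop whose bit flips inside the window has transmitted at all earlier instants of the window. Hence, throughout the window, loop $i$ transmits whenever $h_\tau(i)\neq o_i$. By Parseval's identity, some row has correlation at least $\sqrt N$ in absolute value with the sign vector of $o$. Thus some $h_\tau$ differs from $o$ in at least $(N+\sqrt N)/2$ places.
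\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:sharp}, item 2}]
We construct loops such that the perturbations can align $N$ different loops, but cannot fully align two copies of the same loop.

\emph{A code.} There are functions $f_\alpha:\{\pm1\}^d\to\{\pm1\}$, indexed by $\alpha\in\{0,1\}^N$, any two of which differ on at least a quarter of the points. They can be chosen greedily. By Lemma \ref{lem:hoeffding}, each choice excludes a fraction of at most $\exp(-2^d/8)=e^{-N}$ of all functions.

\emph{A round of loop $i$.} Put $M=16(d+1)$. All numbers chosen by the scheduler are multiples of $1/M$.
\begin{enumerate}
\item The scheduler chooses a bit $o$. The perturbation chooses $\alpha$ with $\alpha_i=o$.
\item For $j=1,\dots,d$, the scheduler chooses $\theta_j\in[-1,1]$, and then the perturbation chooses $z_j\in\{\pm1\}$. Put $y_j=z_j+\theta_j$ and $y_0=f_\alpha(z)/2$.
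\item The scheduler chooses $\tau_0,\dots,\tau_d\in[-3,3]$ with $\sum_j\tau_j\geq0$.
\item For each $(j,c)\in\{0,\dots,d\}\times\{\pm1\}$ there follows a window of $10M$ instants. In it, the loop must transmit at least $M(5+cy_j+\tau_j)$ times. This quota is an integer in $[0,10M]$.
\end{enumerate}

This is realized by a finite traffic system. The scheduler enters its choices bit by bit, one bit per window of $10M$ instants, where the bit is $1$ if the loop transmits in the window. An invalid code for $\theta_j$, or for the vector $\tau$, is read as zero. In step 4, waiting is forbidden when the number of missing transmissions is at least the number of instants left in the window. The state records the clock, the choices of the present round and the count in the present window. Rounds repeat and have a fixed length $P=O(d^2\log d)$. We take $D=P$.

\emph{Lower bound on $C_D$.} Start all clocks together and consider the second round. Superscripts denote loops. The perturbation gives every loop the same $\alpha$, namely the vector of the $N$ chosen bits. It also gives them the same $z_j$, with $z_j\sum_i\theta_j^i\geq0$. Then $|\sum_iy_j^i|\geq N$ for $j\geq1$, and $|\sum_iy_0^i|=N/2$. For each $j$, take the window in which $c$ is the sign of $\sum_iy_j^i$. Averaging the load over these $d+1$ windows gives
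\begin{equation}\label{eq:Clow}
\frac{C_D}N\geq\frac12+\frac{2d+1}{20(d+1)}.
\end{equation}

\emph{Two copies of one loop.} Consider two copies with equal clocks, and mark the second with a prime. The scheduler gives them opposite bits, so $\alpha\neq\alpha'$. Let $\psi(z)=|f_\alpha(z)+f_{\alpha'}(z)|/2$, and let $\psi_j(z_1,\dots,z_j)$ be its mean over the remaining coordinates. Then $\psi_0\leq3/4$ and
\[
\psi_j-\psi_{j-1}=z_j\omega_j,\qquad|\omega_j|\leq1/2,
\]
where $\omega_j$ depends only on $z_1,\dots,z_{j-1}$. While the copies have received the same signs, the scheduler takes $\theta_j\in[-1/2,1/2]$ within $1/M$ of $-\omega_j$. After a disagreement it takes $\theta_j=0$. It always takes $\theta_j'=0$. Put $Y_j=|y_j+y_j'|$.

If the signs agree up to and including step $j$, then
\[
Y_j=2+z_j\theta_j\leq2-(\psi_j-\psi_{j-1})+1/M.
\]
If they always agree, then $Y_0=\psi_d$, and telescoping gives
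\begin{equation}\label{eq:pair}
\sum_{j=0}^dY_j\leq2d+\frac34+\frac dM.
\end{equation}
If they first disagree at step $j$, then $Y_j\leq1/2$, all later terms are at most $2$, and $Y_0\leq1$. Telescoping the earlier terms and using $\psi_{j-1}\geq0$ gives (\ref{eq:pair}) again.

Let $\bar Y$ be the mean of $Y_0,\dots,Y_d$. Take $\tau_j'=0$, and let $\tau_j$ be $\bar Y-Y_j$ rounded up to a multiple of $1/M$. This is a valid choice, since $0\leq Y_j\leq5/2$. In every window of step 4, the two quotas add up to at most $M(10+\bar Y+1/M)$. By (\ref{eq:pair}), the required load per loop and instant is at most
\[
\bar v=\frac12+\frac{2d+7/8}{20(d+1)}.
\]
The same bound holds in the bit windows, where each loop needs at most one transmission.

\emph{Upper bound on $L_D$.} Take $K$ copies of the whole network. Divide the loops into at most $NP$ classes by index and clock, and pair them within each class. Unpaired loops always transmit, and so does every loop before its first full round, which begins by instant $P$. The pairs play as above.

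All quotas are known when a window begins. Within a class, give the loops consecutive runs of instants, wrapping around the window. This spreads the total quota evenly, up to $1$ per instant. The enlarged network therefore needs at most $\bar vKN+2NP$ channels from instant $D$ on. Its value (\ref{eq:L}) is $KL_D$. By Lemma \ref{lem:lower}, letting $K\to\infty$ gives $L_D\leq\bar vN$. Subtracting this from (\ref{eq:Clow}) gives $\Delta\geq N/(160(d+1))$.
\end{IEEEproof}

\end{document}
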